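# Weighted Reservoirs Are Memory-Optimal for Streaming Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracker that minimises a time-weighted hinge risk cannot keep every past example, and a popular remedy is to train on a weighted reservoir. We ask whether any other summary of the stream could use less memory. For every nondecreasing sequence of weights, and every dimension above a polylogarithmic threshold, we determine the memory needed for one-pass minimisation up to logarithmic factors, and we show that a reservoir attains it. For long, evenly weighted streams in dimension $d$, with regularisation $\mu$ and accuracy $\varepsilon$, the answer is
$$\tilde\Theta\Big(\min\Big\{\frac{d}{\mu\varepsilon},\ \frac{d^{3/2}}{\mu^{1/2}\varepsilon^{3/2}}\Big\}\Big)\ \text{bits}.$$
In these dimensions this closes the gap between $\Omega(1/\sqrt\varepsilon)$ and $O(d/(\mu\varepsilon))$ left by Andoni, Burns, Li, Mahabadi and Woodruff for streaming support vector machines. The lower bound is unconditional and covers all randomised algorithms. The second term is a new upper bound, obtained by averaging over good solutions of the reservoir problem. The same formula holds for logistic regression with small regularisation.

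## 1 Introduction

An adaptive tracker must learn the current appearance of its target while keeping what it learnt earlier. Yao *et al.* [1] expressed this as the minimisation of a regularised hinge risk in which recent examples have larger weights. Evaluating that risk requires the whole history, so they trained on a fixed-size weighted reservoir instead.

Raw examples seem a wasteful form of memory. The solution is a single vector in $\mathbb R^d$, whereas a reservoir holds many such vectors. A learner could instead merge support vectors, accumulate gradients or moments, or keep a linear sketch. Such summaries work well elsewhere. Stochastic gradient descent needs only $O(d)$ numbers on independent, identically distributed data [2], and ridge regression has compact deterministic sketches [3].

Two questions therefore remain. How large must a reservoir be for a given schedule of weights? Can a different use of the same memory do substantially better? The second has been unresolved even for the ordinary support vector machine (SVM) with equal weights [4].

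**Contribution** We answer both questions. 1) We define an explicit number $N^*$, computed from the weights, and show that a reservoir of $O(N^*)$ examples suffices. On long streams with $d\ll\varepsilon/\mu$, this is smaller than the usual sample size $1/(\mu\varepsilon)$ by a factor of order $\sqrt{\varepsilon/(\mu d)}$. 2) We prove that every one-pass algorithm needs $\tilde\Omega(dN^*)$ bits, whatever it stores and however long it computes. The bound holds for each nondecreasing schedule separately, and it has no logarithmic loss in high dimension. 3) We evaluate $N^*$ for equal weights and for the geometric weights used in tracking, and we extend the result to the logistic loss.

### 1.1 Related work

Struck [5] brought the structured SVM to tracking. The tracker of [1] combines it with time weights and the sampler of Efraimidis and Spirakis [6]. Its analysis concerns regret and does not say how much memory is necessary.

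Samadian *et al.* [7] showed that uniform sampling gives nearly optimal coresets for regularised losses. Their lower bounds concern weighted subsets that approximate the entire objective, so they cover neither arbitrary summaries nor the easier task of finding one good solution. Dagan *et al.* [8] proved that finding a linear separator in one pass needs quadratic memory. That result does not give the dependence on the excess risk.

Our proofs borrow several ideas. The upper bound uses priority sampling [9], leave-one-out stability [10], and the energy bound for Gibbs measures from simulated annealing [11]. Gopi *et al.* [12] analysed the generalisation of strongly log-concave Gibbs measures. Our improvement comes from bounding the variance of a loss by its mean. The lower bound splits each example into an address and a payload, in the spirit of the itemset bounds of [13], and decodes by Fourier inversion as in [14, 15].

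**Streaming complexity of SVMs.** The closest work is that of Andoni *et al.* [4], who posed the problem for equal weights. They observed that $O(1/(\mu\varepsilon))$ stored samples suffice, which takes $O(d/(\mu\varepsilon))$ words, and they improved on this in dimensions one and two. For optimisation in dimension $\Omega(\log(1/\varepsilon))$ they proved a lower bound of $\Omega(1/\sqrt\varepsilon)$. They also studied estimation of the objective at a query point, for which Li *et al.* [16] later gave nearly tight bounds in fixed dimension. Those bounds do not transfer to optimisation, since an optimiser need not know any value of the objective. To our knowledge the gap for optimisation has remained open.

## 2 Weighted Learning in One Pass

This section defines the problem, describes the algorithm and states the main theorem. All proofs are in the supplementary material after the references.

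### 2.1 Weighted Risk and Memory

An example is a pair $\mathbf z=(\psi,\Delta)$ with $\psi\in\mathbb R^d$, $\|\psi\|\le1$ and $\Delta\in[0,1]$. Its loss is
$$\ell(\mathbf w,\mathbf z)=[\Delta-\langle\mathbf w,\psi\rangle]_+ .$$
In tracking, $\psi$ is the feature difference between the true box and a rival box, and $\Delta$ is their overlap cost. In the binary SVM, $\psi=y\mathbf x$ and $\Delta=1$. Our lower bounds use only $\Delta=1$.

Given positive weights $\lambda_1,\dots,\lambda_m$, put $Z_m=\sum_i\lambda_i$ and $p_i=\lambda_i/Z_m$. After normalisation, the weighted risk of [1] is
$$F(\mathbf w)=\sum_{i=1}^m p_i\,\ell(\mathbf w,\mathbf z_i)+\frac\mu2\|\mathbf w\|^2 .\tag{1}$$
Its minimum satisfies $F^*\le F(0)\le1$.

A *one-pass algorithm with $S$ bits* keeps a state in $\{0,1\}^S$. It updates the state after each example and computes its output $\hat{\mathbf w}\in\mathbb R^d$ from the final state. These computations may be arbitrary. They may use the weights, the position in the stream and an unlimited random tape for free. The algorithm *succeeds* if, on every stream, $F(\hat{\mathbf w})\le F^*+\varepsilon$ with probability at least $2/3$. Let $S^*$ be the least $S$ for which some algorithm succeeds.

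Write $\Lambda=\log_2(1/(\mu\varepsilon))$. The tilde notation hides powers of $\Lambda$. Define
$$K(\theta)=\sum_{i=1}^m\min\Big\{1,\frac{p_i}\theta\Big\},\qquad
\theta^*=\min\Big\{\theta\ge\sqrt{\mu\varepsilon^3/d}\ :\ \theta^2K(\theta)\ge\mu\varepsilon\Big\},\qquad N^*=K(\theta^*).\tag{2}$$
The function $\theta^2K(\theta)$ is continuous and increasing, and $K(\theta)\le1/\theta$. Hence $\theta^*\ge\mu\varepsilon$ and $N^*\le2^\Lambda$. We will also use
$$K(t\theta)\ge K(\theta)/t\qquad(t\ge1).\tag{3}$$

### 2.2 Reservoir and Optimisation

A reservoir of size $N$ cannot include examples with probabilities proportional to their weights when some $p_i$ exceeds $1/N$. The plain reservoir average in [1] is therefore biased in general. We use priority keys [9], for which the correction is simple.

**Algorithm 1** Reservoir learning with weights

**Require:** capacity $N$, threshold $\theta$, inverse temperature $\beta$.

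1. Give example $i$ the key $\lambda_i/U_i$, with independent $U_i\sim\mathrm{Uniform}(0,1)$. Keep the $N$ examples with the largest keys.
2. At the end of the stream, let $R$ be the stored examples whose keys are at least $\theta Z_m$, and form
$$F_R(\mathbf w)=\sum_{i\in R}\max\{p_i,\theta\}\,\ell(\mathbf w,\mathbf z_i)+\frac\mu2\|\mathbf w\|^2 .$$
3. **Return** the mean $\hat{\mathbf w}$ of the density $\rho_R\propto e^{-\beta F_R}$.

With unlimited capacity, the examples enter $R$ independently with probabilities $\min\{1,p_i/\theta\}$. Then $\mathbb E|R|=K(\theta)$ and $\mathbb EF_R=F$.

**Proposition 1 (Reservoir Excess Risk).** *With unlimited capacity, let $X=\mathbb E_R\,\mathbb E_{\mathbf w\sim\rho_R}F(\mathbf w)$. Then*
$$\mathbb EF(\hat{\mathbf w})\le X\le F^*+\frac d\beta+\min\Big\{\frac{\theta^2K(\theta)}\mu,\ 4\theta\sqrt{\frac\beta\mu}\,X\Big\}.$$

As $\beta\to\infty$, the output tends to the SVM solution on the reservoir, and the first term of the minimum applies. A finite $\beta$ costs $d/\beta$ but makes the second term available. This trade-off gives the improvement in low dimension.

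### 2.3 Memory Bound

**Theorem 1 (Weighted Memory Bound).** *There are absolute constants $c,C>0$ such that the following hold for all $\mu,\varepsilon\in(0,c]$ and all weights $0<\lambda_1\le\dots\le\lambda_m$.*

*(a) In every dimension, Algorithm 1 succeeds with capacity $O(N^*)$, and $S^*\le C\,dN^*\Lambda$.*

*(b) If $d\ge C(\Lambda+\sqrt\varepsilon\,\Lambda^4)$, then*
$$S^*\ge\frac{c\,dN^*}{\sqrt\Lambda\,\log^3(1/\varepsilon)} .$$

*(c) If $d\ge\Lambda N^*$, then $S^*\ge c\,dN^*$.*

Part (a) does not need the weights to be ordered. Its factor $\Lambda$ is the number of bits stored per coordinate. When $\mu$ is at least a fixed power of $\varepsilon$, the condition in (b) is just $d=\Omega(\log(1/\varepsilon))$.

The hard streams consist of two scenes. In the first, every example carries a known address and a random payload. The second repeats a single example, which moves the optimum so that a chosen set of old examples violates the margin. Any accurate solution then reveals the sum of their payloads. The learner does not know which second scene will come, so it must retain a constant fraction of all the payload information.

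## 3 Tracking with Bounded Memory

Put
$$N_0=\min\Big\{\frac1{\mu\varepsilon},\ \sqrt{\frac d{\mu\varepsilon^3}}\Big\}.$$
We call a stream *long* if every $p_i\le\mu\varepsilon$.

### 3.1 Time Weights

**Corollary 1 (Tracking Memory).** *Under the hypotheses of Theorem 1(b), $S^*=\tilde\Theta(dN^*)$, with the following values of $N^*$.*

1. *For a long stream, $N^*=N_0$.*
2. *For $m$ equal weights, $N^*=\min\{m,N_0\}$.*
3. *Suppose frame $t$ supplies $f$ examples of weight $q^t$, where $1<q\le2$. Put $W=fq/(q-1)$. For all sufficiently long videos, $N^*=\Theta\big(W\log(1+N_0/W)\big)$.*

The third case is the schedule of [1]. With slow forgetting, the tracker needs the memory of about $N_0$ examples. With $q=1.8$, the value used there, it needs the memory of only $O(\log(2+N_0))$ frames.

The formulation in [4] also has a regularised bias. For equal weights, our lower bounds transfer to it by presenting each $\psi$ twice, as $(\mathbf x,y)=(\psi,1)$ and $(-\psi,-1)$. The objective is then even and convex in the bias, so setting the bias to zero never increases it. The upper bound transfers by appending a coordinate and rescaling.

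### 3.2 Logistic Loss

The kink of the hinge is not essential.

**Corollary 2 (Logistic Memory).** *Replace the loss by $\ln(1+e^{-\langle\mathbf w,\psi\rangle})$. Under the hypotheses of Theorem 1(b), if the stream is long and $\mu\le\Lambda^{-12}$, then $S^*=\tilde\Theta(dN_0)$.*

## 4 Comparison of Bounds

Tab. 1 compares the results for long streams with equal weights, in the dimensions covered by Theorem 1(b).

**Table 1.** Memory for one-pass SVM optimisation, omitting logarithmic factors

| | Lower bound | Upper bound |
|---|---|---|
| Andoni *et al.* [4] | $\varepsilon^{-1/2}$, for particular $\mu$ | $d/(\mu\varepsilon)$ |
| This paper, $d\ge\varepsilon/\mu$ | $d/(\mu\varepsilon)$ | $d/(\mu\varepsilon)$ |
| This paper, $d\le\varepsilon/\mu$ | $d^{3/2}\mu^{-1/2}\varepsilon^{-3/2}$ | $d^{3/2}\mu^{-1/2}\varepsilon^{-3/2}$ |

Some restriction on the dimension is necessary, because sampling can be beaten in dimensions one and two [4].

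## 5 Conclusion

Up to logarithmic factors, a weighted reservoir is the smallest summary from which a recency-weighted hinge risk can be minimised, and (2) gives its size. The result is a worst-case statement about learners that output a weight vector. It leaves open the exact logarithmic factors, the dimensions below our threshold, and the savings possible on restricted classes of video.

## Supplementary Material

All implied constants are absolute.

### A Proof of the Upper Bound

We use three standard facts.

- One-dimensional marginals of log-concave densities are log-concave [17].
- Under a density proportional to $e^{-V}$, with $V$ $\alpha$-strongly convex, $\operatorname{Var}\langle\mathbf w,\psi\rangle\le\|\psi\|^2/\alpha$ [17].
- If $Z$ has a log-concave density, then $e(s)=\mathbb E[Z-s\mid Z>s]$ is nonincreasing [18].

**Lemma 1.** *Let $Z$ have a log-concave density and standard deviation $\tau$. Let $\varphi\ge0$ be nondecreasing and 1-Lipschitz. Then*
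$$\operatorname{Var}\varphi(Z)\le\min\{\tau^2,\ 4\tau\,\mathbb E\varphi(Z)\}.$$

*Proof.* The first bound follows from the Lipschitz property. For the second, let $G$ be the distribution function of $Z$. The conditional means of $Z$ above and below $s$ differ by at least $e(s)$, so
$$G(s)(1-G(s))\,e(s)^2\le\tau^2 .$$
If $G(s)\le1/2$, this gives $G(s)e(s)\le\tau$. At the median it gives $e\le2\tau$, and monotonicity extends that bound to the right. Thus $Ge\le2\tau$ everywhere.

Now use Hoeffding's covariance identity, the bounds $0\le\varphi'\le1$, and $\int_s^\infty(1-G)=e(s)(1-G(s))$:
$$\operatorname{Var}\varphi(Z)=2\iint_{s<t}\varphi'(s)\varphi'(t)\,G(s)(1-G(t))\,dt\,ds\le4\tau\int\varphi'(s)(1-G(s))\,ds\le4\tau\,\mathbb E\varphi(Z).\quad\square$$

*Proof of Proposition 1.* The first inequality is Jensen's. Let $\mathbf w^*$ minimise $F$. Convexity and integration by parts give
$$\mathbb E_{\rho_R}F_R-F_R(\mathbf w^*)\le\mathbb E_{\rho_R}\langle\nabla F_R(\mathbf w),\mathbf w-\mathbf w^*\rangle=d/\beta .$$
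Since $\mathbb EF_R(\mathbf w^*)=F^*$, it remains to bound $\mathbb E_R\mathbb E_{\rho_R}(F-F_R)$. Examples with $p_i\ge\theta$ cancel in this difference.

Fix $i$ with $p_i<\theta$. Put $\pi=p_i/\theta$ and $\ell_i=\ell(\cdot,\mathbf z_i)$, and condition on the membership of all other examples. For $s\in[0,\theta]$, let $\rho_s$ be the Gibbs density in which $\ell_i$ has coefficient $s$. Let $H(s)=\mathbb E_{\rho_s}\ell_i$. The contribution of example $i$ is
$$(1-\pi)p_iH(0)+\pi(p_i-\theta)H(\theta)=p_i(1-\pi)\big(H(0)-H(\theta)\big).\tag{4}$$

We have $H'(s)=-\beta\operatorname{Var}_{\rho_s}\ell_i\le0$. If $\psi_i=0$, then (4) vanishes. Otherwise Lemma 1 applies to $Z=\Delta_i-\langle\mathbf w,\psi_i\rangle$ with $\tau^2\le1/(\beta\mu)$, and yields
$$H(0)-H(\theta)\le\min\big\{\theta/\mu,\ 4\theta\sqrt{\beta/\mu}\,H(0)\big\}.$$
With the first bound, the contributions sum to at most $\sum_{p_i<\theta}p_i\theta/\mu\le\theta^2K(\theta)/\mu$. For the second, $(1-\pi)H(0)$ is at most the conditional expectation of $\mathbb E_{\rho_R}\ell_i$. The expected contributions therefore sum to at most $4\theta\sqrt{\beta/\mu}\,X$. $\square$

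*Proof of Theorem 1(a).* Let $a=2^{14}$, $\theta=\theta^*/a$ and $\beta=ad/\varepsilon$. By (2), one of two cases holds.

- If $\theta^{*2}K(\theta^*)=\mu\varepsilon$, then (3) gives $\theta^2K(\theta)\le\mu\varepsilon/a$. Hence $X-F^*\le2\varepsilon/a$.
- If $\theta^*=\sqrt{\mu\varepsilon^3/d}$, then $X\le F^*+\varepsilon/a+(4\varepsilon/\sqrt a)X$. This implies $X\le2$, and so $X-F^*\le9\varepsilon/\sqrt a$.

In both cases $X-F^*\le\varepsilon/12$. By Markov's inequality, the excess risk exceeds $\varepsilon/2$ with probability at most $1/6$. Also $\mathbb E|R|\le aN^*$, so the capacity $N=\lceil6aN^*\rceil$ changes $R$ with probability at most $1/6$.

To count bits, first round every $\psi$ and $\Delta$ to an $\eta$-net of its range, where $\eta=\varepsilon\sqrt\mu/12$. A rounded example takes $O(d\Lambda)$ bits. The original minimiser has norm at most $2/\sqrt\mu$, as does every $\varepsilon/2$-minimiser of the rounded risk. On that ball the two risks differ by at most $\varepsilon/4$, so the total excess is at most $\varepsilon$.

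As the weights are known, membership in $R$ can be decided on arrival, and no keys need be stored. Examples with $p_i\ge\theta$ come from known positions, and all others receive the coefficient $\theta$. Thus $O(dN^*\Lambda)$ bits suffice. $\square$

### B Proof of the Lower Bounds

Put $r=\sqrt{2\varepsilon/\mu}$. By strong convexity, every $\varepsilon$-minimiser lies within $r$ of the minimiser.

We first note that
$$S^*=\Omega(d).\tag{5}$$
Take $2^{\Omega(d)}$ sign vectors $\mathbf s$ at pairwise Hamming distance at least $d/4$, and let every example be $\sqrt{\mu/d}\,\mathbf s$. The minimiser is $\mathbf s/\sqrt{\mu d}$. These minimisers are more than $2r$ apart, so the final state identifies $\mathbf s$ with probability at least $2/3$. This proves (5).

#### B.1 Dividing the stream

The *first scene* is the longest prefix of total weight at most $1/2$. The rest is the *second scene*, and its weight is $P\ge1/2$. A *cell* is a set of positions in the first scene.

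**Lemma 2.** *Let $k,n\ge1$ satisfy $n\le N^*/(2^{21}k)$. Define*
$$\theta=\sqrt{2^{15}k\mu\varepsilon/n},\qquad t=\max\{1,\theta/\theta^*\}.\tag{6}$$
*Then $n\le N^*/(8t)$, and there are at least $N^*/(8t)$ disjoint cells, each of weight at least $\theta$.*

*Proof.* The first claim is clear if $t=1$. Otherwise $\mu\varepsilon\le\theta^{*2}N^*$ gives $t^2\le2^{15}kN^*/n$. Hence $(8tn)^2\le2^{21}kN^*n\le N^{*2}$.

Give position $i$ the score $\min\{1,p_i/(t\theta^*)\}$. The total score is at least $N^*/t$, by (3). The ratio of score to weight is nonincreasing along the stream. The first scene and the next position together hold more than half the weight, and therefore at least half the score. So the first scene has score at least $N^*/(2t)-1$.

Scan the first scene, closing a cell whenever its score reaches 1. Each cell has score below 2 and weight at least $t\theta^*\ge\theta$. The unused score is below 1. The number of cells is thus at least $N^*/(4t)-1\ge N^*/(8t)$. $\square$

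#### B.2 Storing bits in the risk

Let $k\le\Lambda$ be odd, let $n$ be a power of two, and let $h\ge0$ be an integer. Take $\theta$ from (6), and set
$$M=n2^h,\qquad d'=\lfloor d/2\rfloor,\qquad\delta=(1000k)^{-2},\qquad L=\ln(4M/\delta),\qquad g=\frac\theta{4\mu}\Big(1+\sqrt{\frac{2nL}{d'}}\Big).$$
Split $\log_2n$ as evenly as possible into nonnegative integers $j_1,\dots,j_k$. Put
$$b=1+h+\sum_l2^{j_l}\le1+h+2kn^{1/k}.$$

**Lemma 3.** *Suppose there are $M$ disjoint cells of weight at least $\theta$, and*
$$1+b\le d/2,\qquad\mu\big(16+g^2bk^2(h+1)^2\big)\le\tfrac1{16},\qquad n\theta gk\le\tfrac14 .\tag{7}$$
*Then $S^*=\Omega(Md/\log(2k))$.*

*Proof.* **Addresses.** Let $V=\prod_l\mathbb F_2^{j_l}$, so that $|V|=n$. Write $\chi_\alpha(i)=(-1)^{\alpha\cdot i}$. Index the cells by $c=(\kappa,i)\in\{\pm1\}^h\times V$. The address $\mathbf a_c\in\{\pm1\}^b$ lists a constant 1, the entries of $\kappa$, and the values $\chi_{\alpha_l}(i_l)$ for every block $l$ and every $\alpha_l\in\mathbb F_2^{j_l}$.

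A *query* is a triple $(\kappa',\alpha,\sigma)\in\{\pm1\}^h\times V\times\{\pm1\}^k$. It determines a vector $\mathbf u\in\mathbb R^b$ with
$$\langle\mathbf u,\mathbf a_{\kappa,i}\rangle=k\big(h-\langle\kappa,\kappa'\rangle\big)-\sum_l\sigma_l\chi_{\alpha_l}(i_l),\qquad\|\mathbf u\|^2=k^2h^2+k^2h+k\le k^2(h+1)^2 .$$
This inner product is at least $k$ if $\kappa\ne\kappa'$. It is an odd integer in $[-k,k]$ if $\kappa=\kappa'$. Let $A$ be the set of cells where it is negative. Then $A$ consists of the cells $(\kappa',i)$ for which the majority of the signs $\sigma_l\chi_{\alpha_l}(i_l)$ is $+1$. In particular $|A|\le n$.

**First scene.** Draw independent uniform payloads $\mathbf s_c\in\{\pm1\}^{d'}$. Let $P_c$ be the weight of cell $c$, and put $\gamma_c=\theta/P_c\le1$. At every position of that cell, place the example
$$\psi_c=\tfrac14\big(1,\ \gamma_c\mathbf a_c/\sqrt b,\ \gamma_c\mathbf s_c/\sqrt{d'}\big),$$
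padded with zeros to dimension $d$. Unused positions receive $\psi=0$. This scene does not depend on the query. Write $\psi_c^\circ$ for $\psi_c$ with its payload block set to zero.

**Second scene.** For a given query, define
$$\mathbf y=\sum_{c\in A}\mathbf s_c,\qquad\mathbf w^\circ=(4,\ g\sqrt b\,\mathbf u,\ 0),\qquad\mathbf w^*=\Big(4,\ g\sqrt b\,\mathbf u,\ \frac{\theta\,\mathbf y}{4\mu\sqrt{d'}}\Big),\qquad\xi=\mu\mathbf w^\circ-\sum_{c\in A}P_c\psi_c^\circ .$$
Fill the second scene with the example $\xi/P$. It does not depend on the payloads.

By (7), $\mu\|\mathbf w^\circ\|^2\le1/16$. Therefore
$$\|\xi\|\le\frac{\sqrt\mu}4+\frac{\sqrt2}4\sum_{c\in A}P_c\le\frac12,\qquad
\langle\xi,\mathbf w^*\rangle=\langle\xi,\mathbf w^\circ\rangle\le\frac1{16}+\frac{n\theta gk}4\le\frac18 .\tag{8}$$
So $\xi/P$ is a legal example, and it violates the margin at $\mathbf w^*$.

**The minimiser.** For every cell,
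$$\langle\mathbf w^*,\psi_c\rangle=1+\frac{\gamma_c}4\Big(g\langle\mathbf u,\mathbf a_c\rangle+\frac{\theta\langle\mathbf y,\mathbf s_c\rangle}{4\mu d'}\Big).\tag{9}$$
Given $\mathbf s_c$, the quantity $\langle\mathbf y,\mathbf s_c\rangle$ is $d'\mathbf 1_{c\in A}$ plus a sum of at most $nd'$ independent signs. Apply Hoeffding's inequality and a union bound over the cells. With probability at least $1-\delta/2$, the last term inside the brackets in (9) is at most $g$ in absolute value for every $c$.

On this event, $\langle\mathbf w^*,\psi_c\rangle\le1$ for $c\in A$, and $\langle\mathbf w^*,\psi_c\rangle\ge1$ for $c\notin A$. By construction,
$$\mu\mathbf w^*-\sum_{c\in A}P_c\psi_c-\xi=0 .$$
The left side is a subgradient of $F$ at $\mathbf w^*$. Hence $\mathbf w^*$ is the minimiser.

**Answering queries.** Take a successful algorithm with $S$ bits. Run $J=O(\log(1/\delta))$ independent copies on the first scene and save their states. For any query, a decoder holding these states and the random tapes can finish all $J$ runs.

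With probability at least $1-\delta$, more than half of the outputs lie within $4r/3$ of $\mathbf w^*$. (Radius $r$ would do here. The slack is used in Section C.) The decoder selects an output that lies within $8r/3$ of more than half of the outputs, choosing arbitrarily if there is none. On the event just described, the selection is within $4r$ of $\mathbf w^*$. Rescaling its payload block gives an estimate $\hat{\mathbf y}$ with
$$\|\hat{\mathbf y}-\mathbf y\|^2\le\frac{16\mu^2d'}{\theta^2}\,16r^2=\frac{nd'}{64k}.$$

Project $\hat{\mathbf y}$ onto the ball of squared radius $nd'/\sqrt\delta$. Since $\mathbb E\|\mathbf y\|^4\le3(nd')^2$, the vector $\mathbf y$ lies outside that ball with probability at most $3\delta$. The displayed bound therefore survives the projection, except on an event of probability at most $4\delta$. By Cauchy–Schwarz, that event contributes at most
$$\frac{2nd'}{\sqrt\delta}\,4\delta+2nd'\sqrt{12\delta}\le15\sqrt\delta\,nd'$$
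to the mean squared error. Thus, for every query,
$$\mathbb E\|\hat{\mathbf y}-\mathbf y\|^2\le\frac{nd'}{32k}.\tag{10}$$

**Decoding.** Let $\omega=\mathbb E_\sigma[\sigma_1\cdots\sigma_k\operatorname{Maj}(\sigma)]$, with $\sigma$ uniform. Averaging over $\sigma_k$ leaves only the outcomes in which the other signs are tied. Hence
$$|\omega|=2^{1-k}\binom{k-1}{(k-1)/2}\ge\frac1{\sqrt{2k}} .$$
The description of $A$ as a majority now gives
$$\mathbf Y_{\kappa,\alpha}:=\frac2\omega\,\mathbb E_\sigma\big[\sigma_1\cdots\sigma_k\,\mathbf y_{\kappa,\alpha,\sigma}\big]=\sum_{i\in V}\chi_\alpha(i)\,\mathbf s_{\kappa,i},
\qquad\mathbf s_{\kappa,i}=\frac1n\sum_{\alpha\in V}\chi_\alpha(i)\,\mathbf Y_{\kappa,\alpha}.$$
Apply the same formulas to the estimates. Jensen's inequality and (10) give $\mathbb E\|\hat{\mathbf Y}_{\kappa,\alpha}-\mathbf Y_{\kappa,\alpha}\|^2\le nd'/4$. Parseval's identity then gives, for each $\kappa$,
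$$\sum_i\mathbb E\|\hat{\mathbf s}_{\kappa,i}-\mathbf s_{\kappa,i}\|^2\le nd'/4 .$$

A wrong sign costs squared error at least 1. Taking signs therefore recovers the $Md'$ independent payload bits with average error probability at most $1/4$. The tapes are independent of the payloads. By Fano's inequality and concavity of the binary entropy $H_2$,
$$JS\ge\big(1-H_2(1/4)\big)Md' .\qquad\square$$

#### B.3 Choosing the parameters

We always take $M\le N^*\le2^\Lambda$. Thus $h\le\Lambda$ and $L=O(\Lambda)$. From (6),
$$n\theta gk=O\Big(k^2\varepsilon\big(1+\sqrt{n\Lambda/d}\big)\Big),\qquad
\mu g^2bk^2(h+1)^2=O\Big(k^3\varepsilon\,b(h+1)^2\Big(\frac1n+\frac\Lambda d\Big)\Big).\tag{11}$$

*Proof of Theorem 1(c).* If $N^*<2^{21}$, use (5). Otherwise take $k=1$ and $h=0$, and let $n$ be the largest power of two not exceeding $N^*/2^{21}$. Lemma 2 supplies the cells. Here $b=1+n$ and $n\Lambda\le d$, so both quantities in (11) are $O(\varepsilon)$. Hence (7) holds for small $\mu$ and $\varepsilon$, and Lemma 3 gives $S^*=\Omega(dN^*)$. $\square$

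*Proof of Theorem 1(b).* Let $k$ be the least odd integer with $k\ge\log_2(1/\varepsilon)$. For small $\mu$ and $\varepsilon$ we have $5\le k\le\Lambda$. If $N^*<2^{21}k$, use (5). Otherwise put
$$n_1=\frac{N^*}{2^{21}k},\qquad n_2=\frac{c_1d}{\varepsilon^2k^4\Lambda},$$
where $c_1\le1$ is a small absolute constant. For small $\varepsilon$ we have $n_2\ge2d/\Lambda\ge1$. Let $n$ be the largest power of two not exceeding $\min\{n_1,n_2\}$.

- If $n_1\le n_2$, take $h=0$. Then $M=\Omega(N^*/k)$.
- If $n_2<n_1$, take the largest $h$ with $n2^h\le N^*/(8t)$. Here $\theta^2=O(k^5\Lambda\mu\varepsilon^3/d)$, so $t=O(k^{5/2}\sqrt\Lambda)$ by (2). Then $M=\Omega\big(N^*/(k^{5/2}\sqrt\Lambda)\big)$.

Lemma 2 supplies the cells in both cases. It remains to check (7).

*First condition.* Since $n\le d/\varepsilon^2$, we have $n^{1/k}\le4d^{1/k}$. Also $d^{1/k}\le2(d/k)^{1/4}$. Hence
$$1+b\le2+\Lambda+16k^{3/4}d^{1/4},$$
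which is at most $d/2$ when $d\ge C\Lambda$.

*Second condition.* Use $n^{1/k}\le\min\{n,4d^{1/4}\}$. If $n_1\le n_2$, the second quantity in (11) is
$$O\big(k^4\varepsilon(1+\Lambda d^{-3/4})\big).$$
If $n_2<n_1$, then $1/n\le\Lambda/d$, and it is
$$O\big(k^4\varepsilon(\Lambda^4/d+\Lambda^3d^{-3/4})\big).$$
The hypothesis gives $\Lambda^4/d\le\varepsilon^{-1/2}$. Both expressions are therefore $O(k^4\sqrt\varepsilon)$, which tends to zero with $\varepsilon$.

*Third condition.* Since $n\le n_2$, the first quantity in (11) is $O(k^2\varepsilon+\sqrt{c_1})$. It is at most $1/8$ once $c_1$ and then $\varepsilon$ are small enough.

Lemma 3 now yields $S^*=\Omega\big(dN^*/(k^3\sqrt\Lambda)\big)$. $\square$

### C Proofs of the Corollaries

*Proof of Corollary 1.* Let $\theta_1$ solve $\theta^2K(\theta)=\mu\varepsilon$, and let $\theta_2=\sqrt{\mu\varepsilon^3/d}$. Then $N^*=\min\{K(\theta_1),K(\theta_2)\}$. For a long stream, $K(\theta)=1/\theta$ whenever $\theta\ge\mu\varepsilon$. For equal weights, $K(\theta)=\min\{m,1/\theta\}$. These give the first two cases.

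In the third case, the weight of an example from $j$ frames ago tends to $q^{-j}/W$ as the video grows. In this limit, $K(\theta)=1/\theta$ if $W\theta\ge1$. Otherwise the latest $\lceil\log_q(1/(W\theta))\rceil$ frames contribute $f$ each, and the rest contribute between $W/q$ and $W$. Since $f/\ln q=\Theta(W)$,
$$K(\theta)=\Theta\big(W\log(1+1/(W\theta))\big).$$
Thus $x=1/(W\theta_1)$ satisfies $x^2/\ln(1+x)=\Theta(1/(W\mu\varepsilon))$. The left side lies between $x$ and $x+x^2$. Hence $\log(1+x)=\Theta\big(\log(1+1/(W\mu\varepsilon))\big)$, and the formula follows. $\square$

*Proof of Corollary 2.* Section A applies unchanged, with $\varphi(s)=\ln(1+e^s)$ and $\Delta=0$.

For the lower bound, follow the proof of Theorem 1(b) with three changes:

- Take $n_1=N^*/\Lambda^6$. This is at least 1, because $N^*=N_0\ge\mu^{-1/2}$.
- Set the first coordinate of $\mathbf w^\circ$ and $\mathbf w^*$ to zero.
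- Use $g'=g+16\Lambda$ in place of $g$ in these two vectors.

Condition (7) holds with $g'$. Indeed, $n\le1/(\mu\varepsilon\Lambda^6)$ gives $n\theta k\Lambda=O(\Lambda^{-1/2})$. It also gives $n^{1/k}\le2\mu^{-1/4}$, so
$$\mu\Lambda^2bk^2(h+1)^2=O(\mu^{3/4}\Lambda^7)=O(\Lambda^{-2}).$$

The bounds $n\le1/(\mu\varepsilon)$ and $n\le n_2$ imply $\theta\ge\theta^*\ge\max_ip_i$. The cells of Lemma 2 therefore have weights in $[\theta,2\theta)$, and so $\gamma_c>1/2$. On the event following (9), we get $\langle\mathbf w^*,\psi_c\rangle\le-2\Lambda$ for $c\in A$ and $\langle\mathbf w^*,\psi_c\rangle\ge2\Lambda$ for $c\notin A$. The magnitude of each logistic slope is then within $e^{-2\Lambda}\le(\mu\varepsilon)^2$ of $\mathbf 1_{c\in A}$.

As in (8), $\langle\xi,\mathbf w^\circ\rangle\le1/8$. Now also $\|\xi\|\le\sqrt\mu/4+n\theta\le1/8$. The continuous function
$$\zeta\mapsto\frac{P\zeta}{1+e^{\zeta\langle\xi,\mathbf w^\circ\rangle}}$$
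vanishes at 0 and exceeds 1 at 8. Choose $\zeta\in[0,8]$ where it equals 1, and fill the second scene with $\zeta\xi$. This is a legal example that does not depend on the payloads. The second scene then contributes exactly $-\xi$ to $\nabla F(\mathbf w^*)$.

It follows that $\|\nabla F(\mathbf w^*)\|\le(\mu\varepsilon)^2$. By strong convexity, the minimiser lies within $\mu\varepsilon^2\le r/3$ of $\mathbf w^*$. Successful outputs thus lie within $4r/3$ of $\mathbf w^*$, which is all that the decoding in Lemma 3 requires. Since $M=\Omega(N^*/\Lambda^6)$, we obtain $S^*=\Omega(dN_0/\Lambda^7)$. $\square$
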